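# HOW MANY REWARD TOTALS DOES A POLICY CLASS NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A log of $N$ interactions is released as $M$ disjoint reward totals, with groups formed before any reward is seen. We show that the number of totals needed to select a near-optimal policy or mixture from a class is the $L_1$ metric entropy of its convex hull. The characterization holds up to powers of $\log N$ in the budget and the accuracy. It covers every class with importance ratios at most $W$, under a known metadata law, arbitrary rewards in $[0,1]$, and no minimum group size. Sufficiency at accuracy $\epsilon$ requires $N\gtrsim WM^2/\epsilon^2$, again up to logarithms. Necessity holds even for overlapping, weighted sums. The attaining release combines shared moments with importance-sampled singletons and estimates all policy contrasts at once. For $K$ policies, reward-driven grouping obeys the same lower bound with $M\log K$ in place of $M$. An example shows that this factor is necessary up to powers of $\log N$.

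## 1 INTRODUCTION

An analyst knows the context and action of every logged interaction, but may see rewards only as $M$ group totals and must choose the groups first. Anonymous (2026) introduced this protocol and found two contrasting behaviors. Certain specially constructed libraries are costly to learn under every grouping. Yet a class generated by $r$ fixed gates and $A$ actions, with $A^r$ deterministic heads, needs only $rA+1$ totals. Counting policies does not explain the difference.

*Which property of a policy class determines the number of totals needed to learn it?*

The answer is the metric entropy of its mixtures. Let $e_h(\Pi)$ be the smallest radius at which $2^h$ balls in $L_1$ cover the convex hull of $\Pi$. We prove that, for every class with importance ratios at most $W\le N$, the minimax regret satisfies

$$
\frac{e_{\Lambda M}(\Pi)}{\Lambda}-\frac1{N^3}\;\le\;\mathfrak R_{N,M}(\Pi)\;\le\;\Lambda\left(e_{M/\Lambda}(\Pi)+M\sqrt{\frac WN}\right),\qquad \Lambda=(C\log N)^C. \tag{1}
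$$

The constant $C$ is absolute. No factor depends on the number of policies or the size of the context space, and no decay condition is imposed on $e_h$.

**Contributions.** Table 1 lists the results. The upper bound rests on a structure theorem for convex sets of small entropy in $\ell_1$. The lower bound converts any successful selector into a cover of the convex hull, so it applies to the given class itself. We also determine, up to powers of $\log N$, the largest saving that reward-driven grouping can offer on large samples.

Table 1: Results for known metadata law, rewards in $[0,1]$, importance ratios at most $W\le N$, one reporting window, and no minimum group size. Powers of $\log N$ and additive $N^{-3}$ terms are omitted.

| Release | Guarantee | Result |
|---|---|---|
| Outcome-blind disjoint totals | All contrasts within $e_M+M\sqrt{W/N}$ | Thm. 3.2 |
| Outcome-blind weighted sums | Regret at least $e_M$ | Thm. 4.1 |
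| Reward-driven sums, $K$ policies | Regret at least $e_{M\log K}$ | Thm. 5.1 |
| Three rounds of disjoint totals | A factor $\log K$ is saved on some libraries | Prop. 5.2 |

Earlier analyses of curated bags treat particular model families (Chen et al., 2023; Javanmard et al., 2024). General bounds for optimization from linear measurements leave polynomial gaps (Krieg, 2026). Appendix F discusses these results and the origins of our tools.

## 2 Problem Setup

### 2.1 The observation and the decision

Rows $(Z_i,Y_i)$, $i\le N$, are i.i.d. The metadata $Z=(X,A)$ has a known law $\nu$, with $A\sim\mu(\cdot\mid X)$. The conditional law of $Y\in[0,1]$ is unknown and arbitrary. We identify a policy with its importance ratio:

$$
f_\pi(x,a)=\frac{\pi(a\mid x)}{\mu(a\mid x)}\in[0,W],\qquad \mathbb E f_\pi(Z)=1,\qquad V(\pi)=\mathbb E[f_\pi(Z)Y].
$$

Throughout, $N\ge\max\{W,3\}$. An *outcome-blind encoder* uses all metadata and independent coins to partition the rows into at most $M$ groups. The selector sees the metadata, coins, and group reward totals, and returns a mixture $\widehat\pi$ of policies in $\Pi$. Its regret is $\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi)$. Write $\mathfrak R_{N,M}(\Pi)$ for the minimax expected regret over reward laws.

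Our lower bounds allow two stronger interfaces. For $\mathfrak R^{\rm lin}_{N,M}$, the release consists of any $M$ sums $\sum_i c_{gi}Y_i$ whose real coefficients depend on metadata and coins. For $\mathfrak R^{\rm seq}_{N,M}$, the coefficients may also depend on earlier sums. Thus $\mathfrak R^{\rm seq}\le\mathfrak R^{\rm lin}\le\mathfrak R$.

### 2.2 Entropy of the convex hull

For real $h\ge0$, define

$$
e_h(\Pi)=\inf\{\epsilon:\ \operatorname{conv}\Pi\text{ is covered by at most }2^h\text{ balls of radius }\epsilon\text{ in }L_1(\nu)\}.
$$

The distance between two policies is $\mathbb E\|\pi(\cdot\mid X)-\pi'(\cdot\mid X)\|_1$, so $e_h$ does not depend on the logger.

Below, $c$ and $C$ are positive absolute constants that may change between lines. We write $\|x\|_Q^2=x^\top Qx$, $D_i$ for the entries of a diagonal matrix $D$, and $I(\cdot\,;\cdot)$ for mutual information in nats.

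## 3 Policy learning with moments and singletons

### 3.1 From entropy to structure

Totals can estimate a few shared moments, and singleton groups can estimate sums of small variance. The next theorem shows that small entropy forces a class to split into parts of these two kinds, plus a small remainder.

**Theorem 3.1 (Decomposition).** *Let $n$ exceed an absolute constant, $\ell=\lceil20\log n\rceil$, and $1\le H\le n$. Let $\mathcal X\subset\mathbb R^n$ have at most $2^H$ points, each of $\ell_1$ norm at most $n^2$. Suppose at most $2^H$ unit $\ell_1$ balls cover $\operatorname{conv}\mathcal X$. Then there are*

- *a positive diagonal matrix $D$ and a subspace $E$, with $\operatorname{tr}D\le\ell^{29}H$ and $\dim E\le\ell^{29}H$, and*
- *at most $\ell$ numbers $B_j>0$ and sets $\mathcal U_j\subset[-1,1]^n$, with $\log(2|\mathcal U_j|)\le10B_j$ and $\|u\|_D^2\le10B_j$ on $\mathcal U_j$,*

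*such that every $x\in\mathcal X$ can be written as*

$$
x=p+d+8\ell^7\sum_j\frac{Du_j}{B_j},\qquad p\in E,\quad \|d\|_1\le40\ell^8,\quad u_j\in\mathcal U_j. \tag{2}
$$

*Proof idea.* We describe a random point of $\mathcal X$ with little information, under a loss that combines an $\ell_1$ cost and a quadratic cost. A fixed-point argument chooses the quadratic form so that the residual favors no coordinate and no direction. Convexity implies that an average of many points still has an $H$-bit description. This bounds the $\ell_1$ cost, because one point can be described cheaply by hiding it among independent copies. It also bounds the quadratic cost, because a suitably correlated sum of large residuals would need more than $H$ bits. Appendix B gives the proof. □

### 3.2 The release and its guarantee

Put $\ell=\lceil20\log N\rceil$, $H=M/\ell^{31}$, and $r=\lceil2\ell^{29}H\rceil$. The encoder takes a net $\Pi_0\subset\Pi$ of at most $2^H$ policies and forms the vectors $x_\pi=N^{-1}(f_\pi(Z_i))_{i\le N}$. After rescaling, Theorem 3.1 gives

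$$
x_\pi=p_\pi+d_\pi+\sum_j\alpha_jDu_{\pi j}. \tag{3}
$$

The encoder then chooses a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $2r^2$ of which differ from one. It ensures that $\Omega_iD_i\le1/r$ and that an orthonormal basis matrix $\Phi$ of $\Omega E$ has squared row norms at most $1/r$. We pad $\Phi$ with zeros to $r$ columns. Appendix C justifies these steps.

**Algorithm 1** Shared moments and sampled singletons

1. Independently make row $i$ a singleton with probability $\Omega_iD_i$, a moment row with probability $1/2$, and a residual row otherwise.
2. Each moment row draws $l_i$ uniformly from $[r]$. Let $t_i$ be the least power of two in $[1/N,1]$ that is at least $|\Phi_{il_i}|$.
3. With probability $|\Phi_{il_i}|/t_i$, give that row the key $(l_i,\phi_i)$, where $\phi_i=t_i\operatorname{sign}\Phi_{il_i}$. Otherwise make it residual.
4. Release one total per key, one per singleton, and one for all residual rows. If there are more than $6r$ singletons, instead release only the grand total and return a constant estimate.
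5. From the keyed totals compute $\widehat c_l=2r\sum_{i\text{ keyed}:\,l_i=l}\phi_iY_i$. For $\pi\in\Pi_0$, set
$$\widehat V(\pi)=\langle\Omega p_\pi,\Phi\widehat c\rangle+\sum_j\alpha_j\sum_{i\text{ singleton}}(u_{\pi j})_iY_i.$$
6. Extend $\widehat V$ to $\Pi$ through nearest net points, and return a maximizer.

**Theorem 3.2 (Uniform evaluation for every class).** *For every $\Pi$ and $M\ge1$, some outcome-blind release of at most $M$ disjoint totals has an estimator that satisfies, for every reward law,*

$$
\mathbb E\sup_{\pi,\pi'\in\Pi}\big|\widehat V(\pi)-\widehat V(\pi')-V(\pi)+V(\pi')\big|\le C\ell^9\left(e_{M/\ell^{31}}(\Pi)+M\sqrt{\frac WN}\right). \tag{4}
$$

*The right side also bounds $\mathfrak R_{N,M}(\Pi)$.*

## 4 Lower bounds and matching regimes

### 4.1 A lower bound for every class

A selector only has to name one good policy, which takes far fewer bits than describing a mixture. A lower bound in terms of $e_h$ must therefore use the linearity of the release.

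**Theorem 4.1 (Selection requires convex-hull entropy).** *For every $\Pi$ and $M\ge1$,*

$$
\mathfrak R^{\rm lin}_{N,M}(\Pi)\ge\frac{c\,e_{CM\log^3N}(\Pi)}{\log^{3/2}N}-\frac1{N^3}. \tag{5}
$$

*Proof overview.* Given a protocol, we construct a Gaussian nuisance and a quadratic form $Q$ that bounds the information released in its presence. The form is a diagonal matrix of trace about $M$ plus a matrix of rank about $M$.

We run the protocol on a random reward mean that is sub-Gaussian relative to $Q$, replace that mean by its posterior expectation, and repeat. Each run lowers the optimal value by little more than the regret, while the signal shrinks geometrically. Hence no such random mean can have a large optimal value. A rate–distortion argument turns this conclusion into a cover of $\operatorname{conv}\Pi$. Appendix D gives the proof. □

### 4.2 Where the bounds meet

Theorems 3.2 and 4.1 give (1). Substitution then yields the following statement.

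**Corollary 4.2 (The number of totals).** *Let $h(\epsilon)$ be the base-two logarithm of the $L_1(\nu)$ covering number of $\operatorname{conv}\Pi$, and let $\epsilon\ge N^{-3}$.*

1. *Outcome-blind regret at most $\epsilon$ requires $M\ge h(3\Lambda\epsilon)/\Lambda$.*
2. *The budget $M=\lceil\Lambda(1+h(\epsilon/2\Lambda))\rceil$ attains regret $\epsilon$ whenever $N\ge4\Lambda^2WM^2/\epsilon^2$.*
3. *If $W$ is fixed, $e_h=h^{-\alpha+o(1)}$ with $\alpha>0$, and $M^{2+2\alpha}\le N\le\exp(M^{o(1)})$, then $\mathfrak R_{N,M}=M^{-\alpha+o(1)}$.*

In this sample range, and up to logarithms, selecting one policy needs as many totals as estimating every contrast. Permission to use weights or overlapping groups does not reduce that number.

Known entropy estimates now give regret exponents. Take uniform contexts on $[0,1]^d$ and two uniformly logged actions. Treatment probabilities in a Hölder ball of order $s$ have $\alpha=s/d$ (Birman & Solomjak, 1967). For coordinatewise monotone deterministic rules, the closed convex hull consists of all monotone functions into $[0,1]$, so $\alpha=1/d$ (Gao & Wellner, 2007).

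## 5 Reward-driven grouping

The lower bounds of Anonymous (2026) exclude protocols that choose later groups from earlier totals. Our argument extends to them at one additional cost.

**Theorem 5.1 (Sequential releases).** *For every library of $K\ge2$ policies and every $M\ge1$,*

$$
\mathfrak R^{\rm seq}_{N,M}(\Pi)\ge\frac{c\,e_{CM\log K\log^3N}(\Pi)}{\log^{3/2}N}-\frac1{N^3}.
$$

The factor $\log K$ reflects a real saving. When a library is a union of gate classes, one can estimate the best value in each class without learning its best head.

**Proposition 5.2 (The saving is attained).** *For all large $r$ and $N=r^{20}$, there is a library with $K=r2^r$ and $W=2$ for which the following holds at target regret $\delta=c\,r^{-1/2}\log^{-3/2}r$. Outcome-blind weighted sums require $M\ge cr^2/\log^3r$, whereas three rounds of disjoint unweighted totals suffice with $M\le Cr\log^4r$.*

## 6 Conclusion

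On sufficiently large samples, convex-hull entropy determines the outcome-blind budget of every policy class up to logarithms. Shared moments and sampled singletons attain that budget.

Several questions remain. The term $M\sqrt{W/N}$ gives a sufficient sample size, and we do not determine the full tradeoff between $N$ and $M$ for each class. The logarithmic exponents are large, and the decomposition comes from a fixed-point theorem with no efficiency guarantee. The lower bounds use continuous rewards and selectors confined to mixtures of the class.

## A A rate–distortion lemma used by both bounds

For $Q\succ0$, define

$$
\rho(x)=\max_{\|u\|_\infty\le1}\Big\{\langle x,u\rangle-\tfrac12\|u\|_Q^2\Big\}=\min_s\Big\{\|s\|_1+\tfrac12\|x-s\|_{Q^{-1}}^2\Big\}.
$$

The equality is convex duality. The optimizers $u=u(x)$ and $s=s(x)$ are unique and continuous in $(Q,x)$. They satisfy

$$
x=Qu+s,\qquad \rho(x)=\tfrac12\|u\|_Q^2+\|s\|_1,\qquad u_i=\operatorname{sign}s_i\ \text{ whenever }s_i\ne0. \tag{6}
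$$

The function $\rho$ is nonnegative, even, convex, coercive, and 1-Lipschitz in $\ell_1$. The minimum formula also gives

$$
\rho(2x)\le4\rho(x),\qquad \rho(x+y)\le\rho(x)+\langle u(x),y\rangle+\tfrac12\|y\|_{Q^{-1}}^2. \tag{7}
$$

For a finitely supported random vector $f$ and a probability measure $\kappa$, put

$$
\mathcal G(f)=\inf_w\{\mathbb E\rho(f-w)+I(f;w)\},\qquad \mathcal V_\kappa(x)=-\log\int e^{-\rho(x-w)}\kappa(dw).
$$

The infimum is over random vectors $w$ jointly distributed with $f$. The *Gibbs kernel* of $\kappa$ draws $w$ given $f$ proportionally to $e^{-\rho(f-w)}\kappa(dw)$.

**Lemma A.1.** *Suppose $\|f\|_1\le R$. Then $\mathcal G(f)=\min_\kappa\mathbb E\mathcal V_\kappa(f)$. Every minimizer is supported on $\{\rho\le2R\}$, and its Gibbs kernel attains $\mathcal G(f)$. For this $w$, put $u=u(f-w)$. For every jointly distributed $S$ and every function $w'$ of $(w,S)$,*

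$$
\mathbb E\rho(f-w)\le\mathbb E\rho(f-w')+I(f;S\mid w), \tag{8}
$$

$$
\mathbb E\big\|\mathbb E[u\mid w,S]\big\|_Q^2\le2I(f;S\mid w). \tag{9}
$$

*In particular, $\mathbb E[u\mid w]=0$.*

*Proof.* If $\rho(w)>2R$, then $\rho(f-w)>R\ge\rho(f)$. Moving such mass to zero strictly decreases $\mathbb E\mathcal V_\kappa(f)$, so a minimizer exists by compactness.

By the Gibbs variational formula, any coupling with marginal $w\sim\kappa'$ costs at least $\mathbb E\mathcal V_{\kappa'}(f)$. The Gibbs kernel of $\kappa$ costs at most $\mathbb E\mathcal V_\kappa(f)$. This proves the first assertions.

Optimality and $I(f;w')\le I(f;w)+I(f;S\mid w)$ give (8). For (9), take $w'=w+Q\,\mathbb E[u\mid w,S]$ and apply (7). □

We use two further facts. If $\gamma\sim N(0,\Sigma)$ with $\Sigma\preceq Q^{-1}$, the variational formula for relative entropy gives

$$
\mathbb E\big\|\mathbb E[\gamma\mid S]\big\|_Q^2\le2I(\gamma;S). \tag{10}
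$$

For positive diagonal $D$ and $\Psi\succeq0$, define $D\vee\Psi=D^{1/2}\max\{D^{-1/2}\Psi D^{-1/2},1\}D^{1/2}$, with the maximum applied to eigenvalues. Then $Q=D\vee\Psi$ satisfies

$$
Q\succeq\Psi,\qquad L:=Q-D\succeq0,\qquad \operatorname{rank}L\le\operatorname{tr}(Q^{-1}\Psi). \tag{11}
$$

## B Proof of Theorem 3.1

### B.1 A balanced quadratic form

Use the levels $\tau=H/k$ for $k=1,2,4,\ldots$, ending at the first $\tau\le n^{-5}$. There are at most $\ell$ levels, and $k\le2n^6\le e^\ell$.

Consider tuples $(D,\Psi,\lambda,(\kappa_\tau))$ of the following form:

- $D$ is diagonal, with entries in $[1/n,\,1/n+n^{13}]$;
- $\Psi\succeq0$ has trace at most $n^{13}$;
- $\lambda$ is a law on $\mathcal X$;
- each $\kappa_\tau$ is a law on a fixed compact ball.

Set $Q=D\vee\Psi$, and choose the ball to contain $\{\rho\le2n^3\}$ for all such $Q$. Draw $x\sim\lambda$, put $f_\tau=\tau x$, and draw $w_\tau$ from the Gibbs kernel of $\kappa_\tau$. Let $u_\tau,s_\tau$ be the optimizers (6) at $f_\tau-w_\tau$, and define

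$$
\Upsilon=\sum_\tau\frac H\tau\,\mathbb E u_\tau u_\tau^\top.
$$

Update the tuple as follows:

- replace $D_i$ by $1/n+\min\{\ell^{22}D_i\Upsilon_{ii},n^{13}\}$;
- replace $\Psi$ by $Q\Upsilon Q$, scaled down to trace $n^{13}$ if necessary;
- replace $\kappa_\tau$ by any minimizer of $\kappa\mapsto\mathbb E_\lambda\mathcal V_\kappa(\tau x)$;
- replace $\lambda$ by any maximizer of $\lambda\mapsto\mathbb E_\lambda\sum_\tau\mathcal V_{\kappa_\tau}(\tau x)/\tau$.

The domain is convex and compact in the weak topology. The first two updates are continuous. The last two optimize jointly continuous objectives that are convex in $\kappa$ and linear in $\lambda$. The correspondence therefore has a closed graph and nonempty convex values, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. We work there from now on.

Lemma A.1 with $R=n^3$ gives $\rho(f_\tau-w_\tau)\le3n^3$. Hence $\|u_\tau\|_Q^2\le6n^3$ and $\|s_\tau\|_1\le3n^3$. Since $\mathbb E[u_\tau\mid w_\tau]=0$,

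$$
Qu_\tau=(f_\tau-s_\tau)-\mathbb E[f_\tau-s_\tau\mid w_\tau],
$$

which has $\ell_1$ norm at most $8n^3$. Thus $\operatorname{tr}(D\Upsilon)\le\operatorname{tr}(Q\Upsilon)\le24n^9$ and $\operatorname{tr}(Q\Upsilon Q)\le256n^{12}$. For large $n$, neither cap is active.

Put

$$
a_\tau=\mathbb E\|u_\tau\|_Q^2,\qquad b_\tau=\mathbb E\|s_\tau\|_1,\qquad \bar a=\sum_\tau a_\tau/\tau,
$$

so that $\operatorname{tr}(Q\Upsilon)=H\bar a$. The fixed-point equations and (11) give $\Upsilon_{ii}\le\ell^{-22}$ and $\Upsilon\preceq Q^{-1}$. At level $\tau=H/k$ they therefore yield

$$
\mathbb E u_{\tau,i}^2\le\frac{\ell^{-22}}k,\qquad \mathbb E u_\tau u_\tau^\top\preceq\frac{Q^{-1}}k,\qquad \operatorname{rank}L\le H\bar a,\qquad \operatorname{tr}D\le1+\ell^{22}H\bar a. \tag{12}
$$

In the next two lemmas we fix a level and drop its subscript.

### B.2 The $\ell_1$ part

**Lemma B.1.** $b\le2\ell^{-6}a+C\tau+C\ell^{-7}\tau\bar a$.

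*Proof.* Let $\xi=Du+s=f-w-Lu$. By (6), $s_i$ is the soft threshold of $\xi_i$ at $D_i$, and $\mathbb P(s_i\ne0)\le\mathbb Eu_i^2$. We will estimate $s$ from little information and then apply (8).

*Describing a sum.* Take $k'=k\ell^9$ independent copies $(f_j,w_j)$, the first being $(f,w)$, and put $\Xi=\sum_j\xi_j$. Then $\|\Xi\|_1\le n^C$. The covering hypothesis places $\Xi$ within $k'\tau$ of one of at most $2^H$ translates of $\operatorname{range}L$. These translates are determined by $\sum_jw_j$.

A volumetric net in each translate gives a symmetric function $\widetilde\Xi$ of the copies with $\|\widetilde\Xi-\Xi\|_1\le2k'\tau$. By (12), its entropy given $(w_j)$ is at most $H'=C\ell H(1+\bar a)$.

The $f_j$ are independent given $(w_j)$. Superadditivity of information and symmetry therefore give

$$
I(f;\widetilde\Xi\mid w)\le I(f_1;\widetilde\Xi\mid(w_j))\le H'/k'.
$$

Repeat this construction an odd number $J\asymp\ell$ of times, keeping $(f,w)$ and redrawing the other copies. Let $S$ be the list of results and $\widetilde\xi$ their coordinatewise median. Conditional independence gives

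$$
I(f;S\mid w)\le JH'/k'\le C\ell^{-7}\tau(1+\bar a). \tag{13}
$$

*Accuracy of the median.* Fix a coordinate $i$. A union bound on the events $s_{j,i}\ne0$, followed by Chebyshev's inequality and (12), gives

$$
\mathbb P\Big(\Big|\sum_{j\ge2}\xi_{j,i}\Big|>\ell^{-6}D_i\Big)\le\ell^{-13}+\ell^{-1}\le0.02.
$$

Let $\eta_i=|\widetilde\Xi_i-\Xi_i|$. For $y\ge50\,\mathbb E\eta_i$, the probability $p(y)=\mathbb P(\eta_i>y)$ is at most $0.02$. The centered conditional probabilities of this event given the individual copies are orthogonal projections of its indicator. By Bessel's inequality and symmetry, each has variance at most $p(y)/k'$. Hence

$$
\mathbb P\big\{\mathbb P(\eta_i>y\mid f,w)>0.2\big\}\le31p(y)/k'.
$$

Outside this event, each repetition lies within $\ell^{-6}D_i+y$ of $\xi_i$ with conditional probability at least $0.78$. The median then fails to do so with probability at most $e^{-cJ}$.

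Set $t_i=\ell^{-6}D_i+50\,\mathbb E\eta_i$. Integrating over $y$, with $J$ a large enough multiple of $\ell$, gives

$$
\sum_i\mathbb E\big(|\widetilde\xi_i-\xi_i|-t_i\big)_+\le\frac{31}{k'}\sum_i\mathbb E\eta_i+n^Ce^{-cJ}\le63\tau.
$$

*Improving the description.* Let $\widehat s_i$ be the soft threshold of $\widetilde\xi_i$ at $D_i+t_i$. Checking the cases $s_i=0$ and $s_i\ne0$ shows that

$$
|\widehat s_i-s_i|\le2t_i\mathbf 1\{s_i\ne0\}+\big(|\widetilde\xi_i-\xi_i|-t_i\big)_+.
$$

Using $\sum_iD_i\mathbb Eu_i^2\le a$ and (12), we obtain $\mathbb E\|\widehat s-s\|_1\le2\ell^{-6}a+64\tau$. Finally,

$$
\rho(f-w-\widehat s)\le\tfrac12\|u\|_Q^2+\|s-\widehat s\|_1.
$$

Apply (8) with $w'=w+\widehat s$, and use (13). □

### B.3 The quadratic part

**Lemma B.2.** $a\le C\ell^5(\tau+b)$.

*Proof. Coupling with a Gaussian.* Put $v=Q^{1/2}u$. Observe $O=v/2+g$, where $g$ is an independent standard Gaussian vector. Then $I(f;O\mid w)\le a/8$. By (9), $\bar v=\mathbb E[v\mid w,O]$ satisfies $\mathbb E\|\bar v\|_2^2\le a/4$.

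Resample $f'$ from the law of $f$ given $(w,O)$, and let $v'$ be the corresponding vector. Since $g=O-v/2$,

$$
G:=\mathbb Ev'g^\top=\mathbb E\bar vg^\top=\tfrac12\big(\mathbb Evv^\top-\mathbb E\bar v\bar v^\top\big).
$$

Dropping primes, we have a coupling of $(f,w)$ with $g$ in which $w$ is independent of $g$. By data processing and (12),

$$
I(f,w;g)\le\frac a8,\qquad \operatorname{tr}G\ge\frac{3a}8,\qquad 0\preceq G\preceq\tfrac12\mathbb Evv^\top\preceq\frac{\mathrm{Id}}{2k}. \tag{14}
$$

*Correlated copies.* Bernstein's polynomial inequality states that $|P'(0)|\le\ell^2\max_{|t|\le1/\ell}|P(t)|$ when $\deg P\le\ell$. By Hahn–Banach and the Riesz representation theorem, there is a random pair $(\theta,\sigma)\in[-1/\ell,1/\ell]\times\{\pm1\}$ with

$$
\mathbb E[\sigma P(\theta)]=\ell^{-2}P'(0)\qquad(\deg P\le\ell).
$$

Take $k$ independent such pairs and independent standard Gaussian vectors $g,g_1',\ldots,g_k'$. Independently for each $j$, draw $(f_j,w_j)$ from the coupling above, conditional on its Gaussian being $\theta_jg+(1-\theta_j^2)^{1/2}g_j'$. Put

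$$
U=\sum_j\sigma_ju_j,\qquad T=Q^{1/2}U,\qquad \Theta=(\theta_j,\sigma_j,w_j)_{j\le k}.
$$

The summands are i.i.d. given $g$, and $\Theta$ is independent of $g$. Conditional independence, data processing, and (14) give

$$
I\big(g;\Theta,(f_j)\big)\le ka/8. \tag{15}
$$

Let $\sum_d\psi_d$ be the Hermite expansion of $\mathbb E[v\mid g]$ in the original coupling, so that $\psi_1(g)=Gg$. Correlation $\theta$ multiplies degree $d$ by $\theta^d$. Therefore

$$
\mathbb E[T\mid g]=k\ell^{-2}Gg+k\sum_{d>\ell}\mathbb E[\sigma\theta^d]\,\psi_d(g). \tag{16}
$$

Adding the conditional variance gives

$$
\mathbb E\langle T,g\rangle=k\ell^{-2}\operatorname{tr}G,\qquad \mathbb E\|T-k\ell^{-2}Gg\|_2^2\le ka+k^2\ell^{-2\ell}a\le2ka. \tag{17}
$$

*The sum has small coordinates.* We claim that

$$
\big(\mathbb E\|U\|_\infty^\ell\big)^{1/\ell}\le C\ell. \tag{18}
$$

By (12) and (14), the linear term of $\mathbb E[U_i\mid g]$ is Gaussian with variance at most

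$$
k^2(Q^{-1/2}G^2Q^{-1/2})_{ii}\le\tfrac k4\,\mathbb Eu_i^2\le1.
$$

Gaussian hypercontractivity bounds the $L_\ell$ norm of a degree-$d$ component by $\ell^{d/2}$ times its $L_2$ norm. The remaining terms in (16) thus contribute at most $k\sum_{d>\ell}\ell^{-d/2}\le1$ to the $L_\ell$ norm of $\mathbb E[U_i\mid g]$.

Next, $\chi=\mathbb E[u_i^2\mid g]$ in the original coupling lies in $[0,1]$ and has mean at most $1/k$. After smoothing at correlation $|\theta|\le1/\ell$, hypercontractivity bounds its $L_\ell$ norm by

$$
\|\chi\|_{L_{1+1/\ell}}\le k^{-\ell/(\ell+1)}\le e/k.
$$

Hence $\operatorname{Var}(U_i\mid g)$ has $L_\ell$ norm at most $e$. The summands are bounded by one, so Bernstein's moment inequality, applied given $g$, yields $\|U_i\|_{L_\ell}\le C\ell$. Since $n^{1/\ell}\le e$, this proves (18).

*Compressing the sum.* Let $S$ name covering balls that contain the averages of $f_j/\tau$ over $\{\sigma_j=1\}$ and over $\{\sigma_j=-1\}$. Use hats for conditional expectation given $(\Theta,S)$. By (10), $\mathbb E\|\widehat g\|_2^2\le4H$.

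The vector $QU=\sum_j\sigma_j(f_j-w_j-s_j)$ is within $\ell_1$ distance $R'=k\tau+\sum_j\|s_j\|_1$ of a function of $(\Theta,S)$. Consequently,

$$
\mathbb E\|T-\widehat T\|_2^2=\mathbb E\langle QU,U-\widehat U\rangle\le\mathbb E\big[R'\|U-\widehat U\|_\infty\big]\le C\ell k(\tau+b). \tag{19}
$$

The last step uses Hölder's inequality and (18). Indeed, $R'\le(1+6n^8)\mathbb ER'$, so its $L_{\ell/(\ell-1)}$ norm is at most $e\,\mathbb ER'$.

Now split

$$
\mathbb E\langle T,g\rangle=\mathbb E\langle T,\widehat g\rangle+\mathbb E\langle T-\widehat T,g\rangle.
$$

By (14) and (17), the first term is at most

$$
k\ell^{-2}\,\mathbb E\langle G\widehat g,\widehat g\rangle+\sqrt{8kaH}\le2\ell^{-2}H+\sqrt{8kaH}.
$$

In the second term, replace $g$ by $\mathbb E[g\mid\Theta,(f_j)]$. Equations (10), (15), and (19) bound it by $Ck\sqrt{\ell a(\tau+b)}$. Dividing by $k$ and using $H=k\tau$ gives

$$
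\tfrac38\ell^{-2}a\le2\ell^{-2}\tau+C\sqrt{\ell a(\tau+b)},
$$

which proves the lemma. □

### B.4 Completion by chaining

For large $n$, the two lemmas imply $a_\tau/\tau\le C\ell^5+C\ell^{-2}\bar a$. Summing over at most $\ell$ levels gives $\bar a\le C\ell^6$. Substituting back gives $a_\tau+b_\tau\le C\ell^5\tau$. By (12), $\operatorname{rank}L\le C\ell^6H$ and $\operatorname{tr}D\le C\ell^{28}H$.

At the lowest level, the choice $w=0$ and the bound $Q\succeq\mathrm{Id}/n$ give $\mathcal G(f_\tau)\le\tau^2n^5/2\le\tau$. Using $2w_\tau$ at the next level, (7) gives

$$
\mathcal G(f_{2\tau})\le\mathcal G(f_\tau)+3(a_\tau/2+b_\tau).
$$

Thus $\mathcal G(f_\tau)\le C\ell^5\tau$ at every level. Because $\lambda$ is a maximizer, $\sum_\tau\mathcal V_{\kappa_\tau}(\tau x)/\tau\le C\ell^6$ for every $x\in\mathcal X$. The terms are nonnegative, so

$$
\mathcal V_{\kappa_\tau}(\tau x)\le B_\tau:=\ell^7\tau\qquad\text{for all }x\text{ and }\tau.
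$$

Each set $\{w:\rho(\tau x-w)\le B_\tau+2\}$ therefore has $\kappa_\tau$-mass at least $(1-e^{-2})e^{-B_\tau}$. A maximal disjoint family of these sets gives at most $1.16e^{B_\tau}$ representatives. By convexity, every $x$ has a representative $x_\tau$ with

$$
\rho\big(\tau(x-x_\tau)/2\big)\le B_\tau+2.
$$

At the level $\tau_0$ with $B_{\tau_0}\in(1/4,1/2]$, there is only one representative. At the top level we may take $x_H=x$, because $|\mathcal X|\le2^H$.

For $\tau>\tau_0$, convexity gives $\rho(\tau(x_\tau-x_{\tau/2})/8)\le B_\tau+2\le5B_\tau$. By (6),

$$
x_\tau-x_{\tau/2}=\frac{8\ell^7}{B_\tau}(Du+Lu+s),\qquad \|u\|_\infty\le1,\quad\|u\|_D^2\le10B_\tau,\quad\|s\|_1\le5B_\tau.
$$

Let $\mathcal U_\tau$ collect these vectors $u$. There is at most one for each pair of representatives, so $\log(2|\mathcal U_\tau|)\le10B_\tau$. Let $E$ be spanned by $\operatorname{range}L$ and the representative at $\tau_0$. Summing the increments proves (2). □

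## C Proof of Theorem 3.2

We use symmetrization, contraction, and Bernstein's maximal inequality (Boucheron et al., 2013). The last bounds the expected maximum absolute deviation of $m$ sums of independent terms by $C(\sqrt{v\log 2m}+t\log 2m)$. Here $v$ bounds each variance and $t$ bounds each term.

Put $\epsilon=e_H(\Pi)+M\sqrt{W/N}$. A constant estimator satisfies (4) if $N$ is bounded by an absolute constant, if $\epsilon\ge1$, or if $H<1$. Assume none of these holds.

**Passing to the batch.** Cover $\operatorname{conv}\Pi$ by at most $2^H$ balls of radius $\epsilon$. Take one policy from each ball that meets $\Pi$, obtaining a $2\epsilon$-net $\Pi_0$. Replacing a policy by its net point changes its value by at most $2\epsilon$. Define

$$
\Delta=\sup_{f,f'\in\operatorname{conv}\Pi_0}\Big\{\frac1N\sum_i|f-f'|(Z_i)-\|f-f'\|_{L_1(\nu)}\Big\}.
$$

Symmetrization and contraction reduce $\mathbb E\Delta$ to a Rademacher maximum over $\Pi_0$. Since $\mathbb Ef_\pi^2\le W$,

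$$
\mathbb E\Delta\le C\big(\sqrt{WH/N}+WH/N\big)\le C\epsilon.
$$

The maximal inequality likewise gives

$$
\mathbb E\max_{\Pi_0}|\langle x_\pi,Y\rangle-V(\pi)|\le C\epsilon,\qquad \mathbb E\max_{\Pi_0}\|x_\pi\|_1\le C. \tag{20}
$$

Set $\widehat\epsilon=2(2\epsilon+\Delta)$, and round the coordinates of $x_\pi/\widehat\epsilon$ to the nearest multiples of $1/N$. The rounded vectors satisfy Theorem 3.1 with $n=N$. Only finitely many rounded families occur, so the decomposition can be chosen measurably. Absorbing the rounding error gives (3), with

$$
\alpha_j=8\ell^7\widehat\epsilon/B_j,\qquad \|d_\pi\|_1\le41\ell^8\widehat\epsilon.
$$

**The weights and the budget.** Set $\Omega_i=0$ on the at most $r^2$ rows with $D_i>1/r$. Lemma 1 of Cohen et al. (2015) states that a matrix with $d$ columns can be given leverage scores at most $\alpha$ by multiplying at most $d/\alpha$ rows by factors in $[0,1]$. Apply it with $\alpha=1/r$ to a basis matrix of $E$ with those rows zeroed. This gives $\Omega$ and $\Phi$ as required.

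Algorithm 1 releases at most $2r(1+\log_2N)+6r+1\le M$ totals. The expected number of singletons is at most $r$, so the exception in step 4 has probability at most $2^{-6r}\le\epsilon$. It remains to analyze the algorithm without that exception.

**Noise in the moments.** Condition on the log. The vector $\zeta=\Phi(\widehat c-\Phi^\top Y)$ is a sum of independent centered row contributions. Put

$$
v_l=4r^2\sum_{i\text{ keyed}:\,l_i=l}\phi_i^2.
$$

Since $t_i\le2|\Phi_{il_i}|+2/N$, this sum has mean at most $8r$ and terms at most $64r$. Hence $\mathbb E\max_lv_l\le Cr\ell$.

After symmetrization, and given the routing, $\langle a,\zeta\rangle$ becomes a Rademacher sum of variance at most $\|a\|_2^2\max_lv_l$. Thus every finite $\mathcal A\subset\mathbb R^N$ satisfies

$$
\mathbb E\max_{a\in\mathcal A}|\langle a,\zeta\rangle|\le C\sqrt{r\ell\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}\|a\|_2. \tag{21}
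$$

The columns of $\Phi\Phi^\top$ have squared norms at most $1/r$. Applying (21) to them gives $\mathbb E\|\zeta\|_\infty\le C\ell$.

**The error.** Let $\delta_i$ indicate that row $i$ is a singleton. By (3),

$$
\begin{aligned}
\widehat V(\pi)-\langle x_\pi,Y\rangle={}&-\langle(\mathrm{Id}-\Omega)x_\pi,Y\rangle-\langle\Omega d_\pi,Y+\zeta\rangle+\langle\Omega x_\pi,\zeta\rangle\\
&+\sum_j\alpha_j\Big\{\sum_i(\delta_i-\Omega_iD_i)(u_{\pi j})_iY_i-\langle\Omega Du_{\pi j},\zeta\rangle\Big\}.
\end{aligned}
$$

The expected maxima over $\Pi_0$ of the absolute terms are bounded as follows.

- The first is at most $2r^2W/N\le2\epsilon$.
- The second is at most $C\ell^9\widehat\epsilon$.
- Since $\|x_\pi\|_2^2\le W\|x_\pi\|_1/N$, (21) bounds the third by $CM\sqrt{W\max_\pi\|x_\pi\|_1/N}$.
- The singleton sum at level $j$ has variance at most $10B_j$ and terms bounded by one. Its expected maximum is at most $CB_j$.
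- Since $\|\Omega Du\|_2^2\le10B_j/r$ on $\mathcal U_j$, (21) bounds the last inner product by $CB_j\sqrt\ell$.

The sum over levels therefore contributes at most $C\ell^9\widehat\epsilon$. Averaging over the log and using (20) proves (4). The regret of a maximizer of $\widehat V$ is at most the largest contrast error. □

## D Proofs of Theorems 4.1 and 5.1

Fix a protocol with worst-case regret $\mathfrak r$. Put $\beta=1$ in the outcome-blind case and $\beta=2\log K$ in the sequential case. Define

$$
q=\lceil8\log N\rceil,\qquad \delta=4e\sqrt q\,(\mathfrak r+N^{-3}),\qquad \Gamma_0=3q\delta.
$$

Let $\mathcal P\subset\operatorname{conv}\Pi$ be any finite set with pairwise distances greater than $7\Gamma_0$. We prove that

$$
\log|\mathcal P|\le C\beta Mq^3. \tag{22}
$$

A maximal such set is a $7\Gamma_0$-cover, so (22) implies both theorems.

### D.1 Reduction to a Gaussian experiment

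Partition the metadata space by the signs of all pairwise differences in $\mathcal P$. Let the nonnull cells have masses $\nu_1,\ldots,\nu_n$. No bound on $n$ is needed.

Represent each mixture by its vector $f$ of cell integrals. This preserves distances within $\mathcal P$, and gives $\|f\|_1=1$ and $0\le f_i\le W\nu_i$. For $m\in\mathbb R^n$, viewed as a function constant on cells, put

$$
F(m)=\sup_{f\in\Pi}\langle f,m\rangle,\qquad \|m\|_{q,\nu}^q=\sum_i\nu_i|m_i|^q.
$$

Suppose $m$ is random with $\mathbb E\|m\|_{q,\nu}^q\le2^q$. Run the protocol on the ideal rewards

$$
Y_i^\circ=\frac12+\frac{m(Z_i)+g_i}{4e\sqrt q},\qquad g_i\sim N(0,1)\text{ independent},
$$

extending it arbitrarily to inputs that bounded rewards cannot produce. Its output $\widehat f$ satisfies

$$
\mathbb E\big[F(m)-\langle\widehat f,m\rangle\big]\le\delta. \tag{23}
$$

To see this, clip the rewards to $[0,1]$, which gives a legal population for each $m$. We have $\mathbb E|2Y_i^\circ-1|^q\le e^{-q}$. Clipping thus changes the run with probability at most $Ne^{-q}$. It changes policy values by at most $We^{-q}$ in expected supremum. Since $3Ne^{-q}\le N^{-3}$, (23) follows.

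Orthonormalize the coefficient vectors in order, and replace redundant sums by independent noise. Apart from the metadata and coins, the observation becomes $Bm+g$, with $g$ standard Gaussian in $\mathbb R^M$. The matrix $B^\top B$ is dominated by the diagonal matrix of cell counts. In the sequential case, each row of $B$ depends on earlier observations.

For $\Sigma\succeq0$, run this experiment with $m\sim N(0,\Sigma)$ and define

$$
J(\Sigma)=\mathbb E\big[B^\top(\mathrm{Id}+B\Sigma B^\top)^{-1}B\big].
$$

Then

$$
\operatorname{tr}(J(\Sigma)\Sigma)\le M,\qquad J(\Sigma)\preceq N\operatorname{diag}(\nu). \tag{24}
$$

Given metadata and coins, a transcript $y$ determines $B$. Under $m\sim N(h,\Sigma)$, its density is the $N(Bh,\mathrm{Id}+B\Sigma B^\top)$ density evaluated at $y$. Scheffé's lemma and bounded convergence show that $J$ is continuous in both settings.

### D.2 A nuisance adapted to the protocol

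**Lemma D.1.** *There are $\Sigma\succeq0$ and $Q=D+L$, with $D\succeq\operatorname{diag}(\nu)$ diagonal and $L\succeq0$, such that*

$$
4\beta J(\Sigma)\preceq Q,\qquad 4q^2\Sigma\preceq Q^{-1},\qquad 4q^3\Sigma_{ii}\le1,
$$

*and $\operatorname{rank}L\le16\beta q^2M$, $\operatorname{tr}D\le1+32\beta q^3M$.*

*Proof.* Let $\varphi(t)=\min\{(2t-1)_+,1/t\}$, with $\varphi(0)=0$. Consider pairs with $D_i\in[\nu_i,\nu_i+q]$ and $0\preceq\Sigma\preceq\operatorname{diag}(\nu)^{-1}$. Put $G=4\beta D^{-1/2}J(\Sigma)D^{-1/2}$, and map the pair to

$$
D_i'=\nu_i+q\,\varphi(G)_{ii},\qquad \Sigma'=(4q^2)^{-1}D^{-1/2}\varphi(G)D^{-1/2}.
$$

This is a continuous self-map of a compact convex set, so Brouwer's theorem gives a fixed point. There, set $Q=D\vee4\beta J(\Sigma)$.

The first inequality is (11). The second follows from $\varphi(t)\le1/\max\{t,1\}$, and the third from $D_i=\nu_i+4q^3D_i\Sigma_{ii}$. By (24), $\operatorname{tr}(G\varphi(G))\le16\beta q^2M$. The rank and trace bounds follow from $\mathbf 1\{t>1\}\le t\varphi(t)$ and $\varphi(t)\le2t\varphi(t)$. □

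Call a random vector $u$ *admissible* if

$$
\mathbb E\|u\|_{q,\nu}^q\le1\quad\text{and}\quad \mathbb E\|\mathbb E[u\mid S]\|_Q^2\le2I(u;S)\ \text{ for every jointly distributed }S.
$$

An admissible vector has mean zero. Let $\Gamma$ be the supremum of $\mathbb EF(u)$ over admissible vectors. It is finite because $F(m)\le\sqrt W\|m\|_{2,\nu}$.

Let $\gamma\sim N(0,\Sigma)$. Lemma D.1, (10), and the Gaussian moment bound show that $2q\gamma$ is admissible. Thus $\mathbb EF(\gamma)\le\Gamma/(2q)$.

Now run the protocol on $m=h+\gamma$, where $h$ is independent of $\gamma$ and $\mathbb E\|h\|_{q,\nu}^q\le1$. Jensen's inequality gives $\mathbb EF(h)\le\mathbb EF(m)$, and $\langle\widehat f,\gamma\rangle\le F(\gamma)$. Hence (23) implies

$$
\mathbb E\big[F(h)-\langle\widehat f,h\rangle\big]\le\delta+\frac\Gamma{2q}. \tag{25}
$$

### D.3 Admissible rewards have small optimal value

**Lemma D.2.** $\Gamma\le\Gamma_0$.

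*Proof for outcome-blind protocols.* Start from an admissible $h_0$. Given $h_j$, run the protocol on $h_j+\gamma_j$, with fresh nuisance, rows, and coins. Let $S_j$ be the complete observation, and set $h_{j+1}=\mathbb E[h_j\mid S_j]$.

The variables $h_0,S_0,S_1,\ldots$ form a Markov chain, so $h_{j+1}=\mathbb E[h_0\mid S_j]$. Jensen's inequality preserves the moment bound. The output is a function of $S_j$, so (25) gives

$$
\mathbb EF(h_j)\le\mathbb EF(h_{j+1})+\delta+\frac\Gamma{2q}. \tag{26}
$$

The matrix $B$ is independent of $h_j$. Comparing the observation with its law at $h_j=0$ gives $2I(h_j;S_j)\le\mathbb E\|h_j\|_{J(\Sigma)}^2$. By admissibility and data processing,

$$
\mathbb E\|h_{j+1}\|_Q^2\le2I(h_0;S_j)\le\mathbb E\|h_j\|_{J(\Sigma)}^2\le\tfrac14\mathbb E\|h_j\|_Q^2.
$$

At $j=0$, (24) bounds the third expression by $N$. Thus $\mathbb E\|h_q\|_Q^2\le4^{1-q}N$. Since $Q\succeq\operatorname{diag}(\nu)$, we get $\mathbb EF(h_q)\le2^{1-q}N\le N^{-3}$.

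Sum (26) over $j<q$ and take the supremum over $h_0$. This gives $\Gamma\le q\delta+\Gamma/2+N^{-3}$, and hence $\Gamma\le\Gamma_0$.

*Proof for sequential protocols.* Fix a deterministic $h$ with $\|h\|_{q,\nu}\le1$ and $\|h\|_Q^2\le\beta$. Let $P_h$ be the observation law under $m=h+\gamma$.

Write $\mathrm{Id}+B\Sigma B^\top=TT^\top$ in Cholesky form. Under $P_0$, each coordinate of $T^{-1}y$ is standard Gaussian given the past. The same coordinate of $T^{-1}Bh$ is determined by the past. The density formula in Section D.1 therefore gives

$$
D_{\rm KL}(P_0\|P_{\pm h})=\tfrac12\|h\|_{J(\Sigma)}^2\le\tfrac18.
$$

By Pinsker's inequality, $\mathrm{TV}(P_h,P_{-h})\le1/2$. For any output, the losses in (25) at $h$ and $-h$ are nonnegative and sum to $F(h)+F(-h)$. Consequently,

$$
F(h)+F(-h)\le4\big(\delta+\Gamma/(2q)\big). \tag{27}
$$

Let $u$ be admissible, let $S\in[K]$ index a best policy for $u$, and put $\bar u=\mathbb E[u\mid S]$. Then $\mathbb E\|\bar u\|_Q^2\le2\log K=\beta$. Also, $\mathbb EF(u)\le\mathbb EF(\bar u)$ and $\mathbb EF(-\bar u)\ge0$. Homogeneity in (27) gives

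$$
\mathbb EF(u)\le4\Big(\delta+\frac\Gamma{2q}\Big)\mathbb E\Big[\|\bar u\|_{q,\nu}+\frac{\|\bar u\|_Q}{\sqrt\beta}\Big]\le8\delta+\frac{4\Gamma}q.
$$

Since $q\ge9$, this yields $\Gamma\le16\delta\le\Gamma_0$. □

### D.4 From small optimal value to a cover

Let $f$ be uniform on $\mathcal P$. For $t>0$, take the optimal $w$ for $\mathcal G(tf)$ and put $u=u(tf-w)$. This vector is admissible. Indeed, $\|u\|_\infty\le1$. Any $S$ coupled with $u$ can be taken independent of $(f,w)$ given $u$. Then $I(f;S\mid w)\le I(u;S)$, and (9) with Jensen's inequality gives the second condition.

Reusing $w$ at $t'>t$, (7) and Lemma D.2 give

$$
\mathcal G(t'f)\le\mathcal G(tf)+(t'-t)\Gamma_0+\tfrac12(t'-t)^2\,\mathbb E\|f\|_{Q^{-1}}^2.
$$

This also holds at $t=0$, where $w=u=0$. Summing over increasingly fine partitions of $[0,t]$ proves $\mathcal G(tf)\le t\Gamma_0$.

Put $E=\operatorname{range}L$. Restricting the maximum that defines $\rho$ to $u\perp E$ gives

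$$
\rho(x)\ge\operatorname{dist}_{\ell_1}(x,E)-\tfrac12\operatorname{tr}D.
$$

At $t=\operatorname{tr}D/\Gamma_0$, the optimal $w$ therefore satisfies

$$
I(f;w)\le\operatorname{tr}D,\qquad \mathbb E\operatorname{dist}_{\ell_1}(f,\,w/t+E)\le\tfrac32\Gamma_0.
$$

With probability at least $1/2$, the point $f$ belongs to the list of points of $\mathcal P$ within $3\Gamma_0$ of $w/t+E$. Their nearest points in that affine space are $\Gamma_0$-separated and have norms at most $1+3\Gamma_0$. Since $\Gamma_0\ge N^{-3}$, a volume comparison bounds the list size by $(CN^3)^{\dim E}$. Fano's inequality for lists now gives

$$
\operatorname{tr}D\ge I(f;w)\ge\tfrac12\big(\log|\mathcal P|-\dim E\,\log(CN^3)\big)-\log2.
$$

Together with Lemma D.1, this proves (22). □

## E Proof of Proposition 5.2

Let $X_1,\ldots,X_r$ be independent and uniform on $\{\pm1,\ldots,\pm r\}$, and log an independent uniform sign $A$. For $j\in[r]$ and $\sigma\in\{\pm1\}^r$, policy $(j,\sigma)$ plays $\operatorname{sign}(X_j)\sigma_{|X_j|}$. Its importance ratio is

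$$
1+\sum_l\sigma_l\phi_{jl},\qquad \phi_{jl}=A\operatorname{sign}(X_j)\mathbf 1\{|X_j|=l\}.
$$

**Outcome-blind releases.** Each $r\times r$ sign array defines the uniform mixture of the $r$ policies given by its rows. The Varshamov–Gilbert bound supplies $2^{cr^2}$ arrays that differ pairwise in at least $r^2/4$ entries.

The difference of two such mixtures is $A/r$ times a sum of $r$ independent symmetric variables in $\{0,\pm2\}$, with total variance at least $r$. Comparing second and fourth moments shows that its $L_1$ norm is at least $cr^{-1/2}$. Thus $e_{cr^2}\ge cr^{-1/2}$, and Theorem 4.1 gives the lower bound.

**Three rounds.** Put $\theta_{jl}=\mathbb E[\phi_{jl}Y]$ and $v_j=\|\theta_j\|_1$. The best value at index $j$ is $\mathbb EY+v_j$. The functions $\sqrt r\,\phi_{jl}$ are orthonormal, so $\sum_jv_j^2\le1$.

For a vector $a$ of independent standard Cauchy entries, $\langle a,\theta_j\rangle$ is Cauchy with scale $v_j$. For $\alpha\le1/2$, the median of $C\alpha^{-2}\log r$ independent absolute values lies in $(1\pm\alpha)v_j$ with probability at least $1-r^{-3}$ (Indyk, 2006).

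Let $\delta'$ be a small constant multiple of $\delta$, and proceed as follows.

1. Estimate every $v_j$ with $\alpha=1/2$, obtaining $\widehat v_j$.
2. Estimate $v_j$ again with $\alpha_j=\min\{1/2,\delta'/\widehat v_j\}$, and choose the index with the largest new estimate.
3. Estimate the $r$ coordinates of that $\theta_j$, and output their signs.

Suppose every linear query is answered within $r^{-2}$. On the event that all medians succeed, $\sum_j\widehat v_j^2\le C$ and the second-round errors are at most $C\delta'$. The procedure then uses at most $C(r+\delta'^{-2})\log r\le Cr\log^4r$ queries and has regret at most $C\delta'+2/r$. Stop if this query count would be exceeded.

Answer each query with two totals on $r^{17}$ fresh rows, using the sign routing of Anonymous (2026). A row with query weight $d\in[-B,B]$ joins the positive group with probability $(1+d/B)/2$ and the negative group otherwise. The rescaled difference of the totals is unbiased.

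With probability $1-O(r^{-2})$, all Cauchy entries are at most $B=r^6$ in magnitude and, by Hoeffding's inequality, all answers are within $r^{-2}$. Unused rows form one final group. The expected regret is therefore at most $\delta$ for large $r$. □

## F Related work and sources of the arguments

### F.1 Learning from totals

Anonymous (2026) supplies the protocol, the shared-moment viewpoint, and the idea of encoding known weights in assignment probabilities. That paper also uses Gaussian nuisance rewards in a lower bound for one constructed library. Its matched regimes give sharp dependence on $N$ for worst-case libraries, which (1) does not recover. Our results determine the budget for each class separately. Curated and adaptive bags were studied by Chen et al. (2023) and Javanmard et al. (2024). Edmonds et al. (2020) give class-by-class characterizations under a different restriction, local privacy, using factorization norms.

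### F.2 Entropy and linear measurements

Batenkov et al. (2013) relate random measurements to entropy for recovery in a Hilbert norm. Entropy does not control outcome-blind measurements for arbitrary input sets. For fixed $p>2$, recovering the $\ell_p^m$ ball to small constant accuracy in $\ell_\infty$ takes order $m^{1-2/p}\log m$ nonadaptive measurements (Kunsch & Wnuk, 2026), although its entropy is $O(\log m)$. Our upper bound uses the fact that rewards range over a cube.

Krieg (2026) bounds optimization over general convex symmetric classes by Bernstein widths, with polynomial losses. He also separates finding a maximizer from estimating the maximum. Proposition 5.2 exploits a separation of that kind.

### F.3 Tools

Rate–distortion functionals and Gaussian posteriors appear in recent proofs of chaining theorems (Zadik, 2026; Liu & Zadik, 2026), which build on earlier work of Liu. Decompositions into an $\ell_1$ part and a Gaussian part are central to Bednorz & Latała (2014). Milman & Szarek (2000) study the Euclidean structure of convex hulls with small entropy.

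The signed mixture of correlations in Lemma B.2 is the device behind Pisier's bound on the $K$-convexity constant (Pisier, 1989). The median in Lemma B.1 adapts the decoding idea of CountSketch (Charikar et al., 2002). Gaussian-channel information bounds for linear sketches were used by Price & Woodruff (2011). To our knowledge, Theorem 3.1, the iteration in Lemma D.2, and the characterization (1) are new.
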